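# The Local Branching Factor: Sharper Runtime Bounds for Parallel Algorithms Performing Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cauwet et al. proved that, in fixed dimension $D$, the convergence rates of differential evolution (DE) and particle swarm optimization (PSO) on the sphere grow at most logarithmically with the population size $\lambda$. Their experiments suggested that this growth is attainable. We show that for DE/rand and PSO it is not. For all parameters, dimensions and population sizes, the rate of DE/rand on positive definite quadratics is at most $\log 19$, and the rate of PSO on any function is at most $1.78$.

For DE/best on quadratics we lower the bound from about $(1+1/D)\log\lambda$ to $(\log\lambda)/D+\log 19$. In fixed dimension and for large $\lambda$, a suitably tuned DE/best attains this leading term, with high probability, for at least $\lambda^{1/4}$ generations. The main tool is a branching factor theorem in which the population size is replaced by the number of individuals that each processor reads. Throughout, the algorithms are initialized uniformly in a cube and run without boundary handling.

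## Categories and Subject Descriptors

G.1.6 [**Optimization**]: Unconstrained optimization

## General Terms

Theory

## Keywords

Differential Evolution, Particle Swarm Optimization, Parallelism, Branching Factor

## 1. INTRODUCTION

The simplest way to run an evolutionary algorithm on more processors is to enlarge its population. We ask how many generations this can save when selection consists of one comparison per individual.

Sections 1.1 and 1.2 fix the cost model and the performance measures. Section 1.3 recalls the known bounds, and Section 1.4 describes the algorithms and our results. Section 2 proves the new branching factor theorem and applies it to DE. Section 3 gives a matching runtime upper bound for DE/best, and Section 4 treats PSO. Logarithms are natural.

### 1.1 Parallel black-box optimization

We minimize a measurable function $f:\mathbb R^D\to\mathbb R$ with a unique minimizer $x^*$. We adopt the synchronous model of Cauwet et al. [3]: each of $\lambda$ processors holds one individual, and time is counted in generations. The initial points are independent and uniform in a cube $Q$ of side $L$. After $n$ generations the algorithm recommends a point $g_n$.

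### 1.2 Convergence Rate

The *runtime* $n_{\epsilon,\delta}$ on $f$ is the least $n$ such that $\|g_n-x^*\|\le\epsilon$ with probability at least $1-\delta$. The *convergence rate* is

$$C_{\lambda,D}=\limsup_{n\to\infty}\ -\frac1n\log\|g_n-x^*\|. \tag{1}$$

This is the rate of [3] whenever the limit exists. The speed-up is called *logarithmic* if $C_{\lambda,D}$ grows like $\log\lambda$ for fixed $D$. All our bounds on the rate come from inequalities valid for every finite $n$.

### 1.3 Branching factor

If a generation has at most $K$ outcomes once the random choices are fixed, then $n$ generations yield at most $K^n$ recommendations. Teytaud and Gelly [18] turned this observation into runtime lower bounds. Fournier and Teytaud [4] bounded $K$ for evolution strategies through VC-dimension and sign patterns, and [17] tuned such strategies for logarithmic speed-up.

The closest work is [3]. On the sphere, $\lambda$ pairwise comparisons locate $x^*$ in an arrangement of $\lambda$ hyperplanes. This gives $K\le(\lambda+1)^D$ for DE/rand, and $K\le\lambda(\lambda+1)^D$ for DE/best and PSO. For the worst $x^*\in(0,1)^D$, Properties 1 and 2 of [3] conclude that

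$$n_{\epsilon,\delta}\ \ge\ \frac{D\log\lceil 1/(2\epsilon)\rceil+\log(1-\delta)}{\log K}. \tag{2}$$

We know of no published improvement of the order $\log\lambda$ of the denominator for these algorithms. Other parallel lower bounds concern different models, such as unary unbiased search on bit strings [10] and gradient oracles on a dependency graph [21].

Equation 2 counts outcomes generation by generation. We instead count the possible states of one individual at the end of the run, following its ancestry backwards. The number of ancestors per generation soon approaches $\lambda$. We show, however, that the histories of any number of individuals can be reconstructed from those of $D$ of them, so the count never has to follow more than $4D$ individuals at once.

Ancestry arguments are familiar in runtime analysis [8]. The reconstruction step uses bases of LP-type problems [15], which also appear in distributed algorithms [5]. Its extension to finite VC-dimension adapts the sample compression argument of Moran and Yehudayoff [12].

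### 1.4 Differential evolution and particle swarm optimization

**Differential evolution.** Algorithm 1 gives the usual DE/rand/1 and DE/best/1 with binomial crossover [16]. In the pseudo-code printed in [3], the flag *best* does not alter the mutation. Read literally, that code is DE/rand for both values of the flag.

> **Algorithm 1** Differential evolution, with $\lambda\ge4$ and parameters $F$, $Cr$.
>
> Draw $p_1,\dots,p_\lambda$ uniformly in $Q$, and let $g_0$ be the best of them. At each generation $t\ge1$:
>
> 1. For each $i$, draw distinct indices $a,b,c\ne i$ uniformly.
> 2. Form the mutant $p_a+F(p_b-p_c)$ (DE/rand) or $g_{t-1}+F(p_b-p_c)$ (DE/best).
> 3. Form the trial $u_i$. One random coordinate comes from the mutant. Each other coordinate comes from the mutant with probability $Cr$, and otherwise from $p_i$.
> 4. Once all trials are formed, replace each $p_i$ by $u_i$ if $f(u_i)<f(p_i)$.
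> 5. Let $g_t$ be the best $p_i$, with ties broken by index.

The theory of DE is surveyed in [14]. The evolution of the population variance is computed in [22], and [13] studies hitting probabilities of adaptive variants. From experiments, [3] proposes $F=0.5\lambda^{-0.4}$ as a candidate for logarithmic speed-up of DE/rand, and names a matching runtime upper bound as the main open problem.

**Particle Swarm Optimization.** Algorithm 2 is the version of PSO [9] studied in [3].

> **Algorithm 2** PSO, with real parameters $w,\phi_p,\phi_g$.
>
> Draw positions $x_i$ uniformly in $Q$, and velocities $v_i$ independently of the positions. Let $p_i$ denote the best position visited so far by particle $i$, and $g_t$ the best $p_i$ after generation $t$. At each generation $t\ge1$, every particle draws independent $r_p,r_g$ uniformly in $(0,1)$ and sets
> $$v_i\leftarrow wv_i+\phi_pr_p(p_i-x_i)+\phi_gr_g(g_{t-1}-x_i),\qquad x_i\leftarrow x_i+v_i.$$

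Stagnation of PSO is studied in [11], and convergence of a mean-field model in [6]. The experiments of [3] suggest a logarithmic speed-up when $w$ decreases with $\lambda$.

**Outline of this paper.** The table compares the upper bounds on the rate on the sphere. The new bounds hold for every location of $x^*$ and every parameter setting.

| Algorithm | From [3] | This paper |
|---|---|---|
| DE/rand | $\log(\lambda+1)$ | $\log19$ (Property 1) |
| DE/best | $\log(\lambda+1)+\frac{\log\lambda}{D}$ | $\log19+\frac{\log\lambda}{D}$ (Property 2) |
| PSO | $\log(\lambda+1)+\frac{\log\lambda}{D}$ | $1.78$ (Property 4) |

We also prove the following.

- The rate of DE/rand is bounded independently of $\lambda$ on every function whose translates have comparisons of finite VC-dimension (Property 1).
- Fix $D$ and a positive definite quadratic with $x^*\in Q$. When $\log\lambda\ll\log(L/\epsilon)\le\lambda^{1/4}$, the optimally tuned DE/best has runtime $(1+o(1))D\log(L/\epsilon)/\log\lambda$ (Theorem 2 and Property 3).

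## 2. MATHEMATICAL ANALYSIS

Algorithm 3 describes the class of algorithms to which our counting applies. The *seed* is the collection of all random draws, including the initialization. It is independent of $f$.

> **Algorithm 3** Local algorithm with fan-in $s$ and $B$ possible messages.
>
> The seed determines the initial states $S_0(1),\dots,S_0(\lambda)$. At each generation $t\ge1$:
>
> 1. A message in $\{1,\dots,B\}$ is broadcast. It may depend on $f$ and on the past in any way.
> 2. Processor $i$ reads $S_{t-1}(j)$ for $j\in N_t(i)$. The set $N_t(i)$ has at most $s$ elements and depends only on the seed and the messages.
> 3. It computes two points $y,z$ and learns whether $f(y)<f(z)$.
> 4. It computes its new state $S_t(i)$.
>
> Steps 3 and 4 use only the seed, the messages, the states read and, in step 4, the bit learned. Each state contains a point, and $g_t$ is any one of these $\lambda$ points.

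States may be arbitrarily large. The case $B=1$ means that there is no broadcast.

Call a family $\mathcal F$ of functions *$d$-linear* if there are functions $\psi_0,\dots,\psi_d$ such that each $f\in\mathcal F$ is a strictly increasing transformation of
$$\Psi_\theta=\psi_0+\theta_1\psi_1+\dots+\theta_d\psi_d$$
for some $\theta\in\mathbb R^d$. By a *quadratic* we mean a strictly increasing transformation of $(x-x^*)^TH(x-x^*)$, with $H$ positive definite. Expanding the product shows that the translates of a quadratic form a $D$-linear family. The translates of any polynomial, or of the Rastrigin function, are $d$-linear for some finite $d$.

The *VC-dimension of the comparisons* of $\mathcal F$ is that of the sets $\{(y,z):f(y)<f(z)\}$, for $f\in\mathcal F$.

**THEOREM 1 (LOCAL BRANCHING FACTOR THEOREM).** *In Algorithm 3, fix the seed, a processor $i$ and a generation $n$. As $f$ ranges over $\mathcal F$, the state $S_n(i)$ takes at most $(BK)^n$ values, where:*

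*(a) if $\mathcal F$ is $d$-linear, then $K=2^d\binom{sd}{d}$;*

*(b) if the comparisons of $\mathcal F$ have VC-dimension at most $V<\infty$, then $K$ depends only on $s$ and $V$.*

In both cases $K$ is independent of $\lambda$. The proof rests on a reconstruction lemma. Let $X$ be a finite set of pairs of points. An *oracle* is any map $X\to\{0,1\}$. Each $f$ defines the oracle $c_f(y,z)=\mathbf 1[f(y)<f(z)]$. A *sample* is the restriction of an oracle to a subset of $X$.

**LEMMA 1.** *In both cases of Theorem 1, there are integers $k,M$ and a decoding map $\mathrm{Dec}$ with the following property. Let $\Lambda_1,\dots,\Lambda_m$ be restrictions of the same $c_f$, with $f\in\mathcal F$. Then there are a set $W\subseteq\{1,\dots,m\}$ of size $\min(k,m)$ and a label $\ell\in\{1,\dots,M\}$ such that the oracle $\mathrm{Dec}((\Lambda_j)_{j\in W},\ell)$ agrees with all of $\Lambda_1,\dots,\Lambda_m$.*

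*In case (a), $k=d$ and $M=1$. In case (b), $k$ and $M$ depend only on $V$.*

PROOF. (a) For $e=(y,z)\in X$, the function $A_e(\theta)=\Psi_\theta(y)-\Psi_\theta(z)$ is affine in $\theta$. There are finitely many oracles $c_f$. Fix one parameter realizing each of them, and choose $\eta>0$ smaller than every nonzero $|A_e(\theta)|$ at these parameters.

To a sample $\Lambda$ associate the closed polyhedron
$$P(\Lambda)=\{\theta:\ A_e(\theta)\le-\eta\text{ whenever }\Lambda(e)=1,\quad A_e(\theta)\ge0\text{ whenever }\Lambda(e)=0\}.$$
By the choice of $\eta$, restrictions of a common $c_f$ give polyhedra with a common point. The decoder takes the point $\theta$ of minimum norm in $\bigcap_{j\in W}P(\Lambda_j)$ and returns the oracle $e\mapsto\mathbf 1[A_e(\theta)<0]$.

Let $\theta^\circ$ be the point of minimum norm in $\bigcap_{j\le m}P(\Lambda_j)$. By the optimality conditions, $\theta^\circ$ is a nonnegative combination of the inner normals of constraints active at $\theta^\circ$. By Carathéodory's theorem for cones, at most $d$ of these constraints suffice. The conditions are also sufficient, so $\theta^\circ$ is the unique point of minimum norm subject to those constraints alone.

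Choose $W$ so that each of those constraints comes from a sample indexed by $W$. The decoder then finds $\theta^\circ$, whose oracle agrees with every $\Lambda_j$.

(b) We may assume $V\ge1$. We use two classical facts, both recalled in [12].

- If a class of subsets of a finite set has VC-dimension at most $V$, then every probability on that set is matched within $1/8$, on all members of the class, by the empirical distribution of a list of $O(V)$ points [20].
- The dual class, obtained by exchanging points and sets, has VC-dimension less than $2^{V+1}$ [1].

Let $\mathcal C=\{c_{f'}:f'\in\mathcal F\}$. Fix once and for all a rule that extends each restriction of a member of $\mathcal C$ to a member of $\mathcal C$. Let $E$ be the union of the domains of the $\Lambda_j$, which we may assume nonempty. For a tuple $\tau$ of indices, let $h_\tau\in\mathcal C$ be the extension of $\bigcup_{j\in\tau}\Lambda_j$.

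Let $\pi$ be a probability on $E$. The sets $\{e\in E:h(e)\ne c_f(e)\}$, for $h\in\mathcal C$, have VC-dimension at most $V$. By the first fact, there are at most $u=O(V)$ points of $E$ such that every $h\in\mathcal C$ agreeing with $c_f$ on them errs with $\pi$-probability at most $1/8$. These points lie in at most $u$ of the samples. So for every $\pi$, some $u$-tuple $\tau$ satisfies $\pi(h_\tau=c_f)\ge7/8$.

By the minimax theorem, there is a distribution on $u$-tuples under which $h_\tau(e)=c_f(e)$ with probability at least $7/8$, for each $e\in E$. Apply the first fact to this distribution and the dual class. We obtain a list of at most $u'=O(2^V)$ tuples whose majority vote equals $c_f$ on all of $E$.

Put $k=uu'$, and let $W$ contain all indices occurring in the list. The label describes the list in terms of positions in $W$, so $M=(k+1)^k$ labels suffice. The decoder recomputes the $h_\tau$ and takes their majority. □

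PROOF OF THEOREM 1. For each of the $B^n$ message sequences, consider the algorithm that broadcasts this sequence regardless of $f$. Every actual run is a run of one of these algorithms. It therefore suffices to treat $B=1$.

The sets $N_t(j)$ are now fixed. Let $X$ be the finite set of pairs that can be compared up to generation $n$, over all possible answers. The algorithm can be run against any oracle on $X$.

The *ancestors* of $(t,j)$ are $(t,j)$ itself and, if $t\ge1$, the ancestors of $(t-1,j')$ for $j'\in N_t(j)$. The *record* of $(t,j)$ is the list of bits learned at its ancestors. Induction on time gives two facts.

- The record determines the states and the compared pairs at all ancestors. In particular it determines $S_t(j)$, and the sample $\Lambda_t(j)$ consisting of these pairs with their answers.
- Running the algorithm against any oracle that agrees with $\Lambda_t(j)$ reproduces the record of $(t,j)$.

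For a set $I$ of processors, let $T_t(I)$ be the number of joint records of $\{(t,j):j\in I\}$ as $f$ ranges over $\mathcal F$. Let $T_t^*=\max_{|I|\le k}T_t(I)$, so that $T_0^*=1$.

Take $|I|\le k$ and put $J=\bigcup_{j\in I}N_t(j)$, so $|J|\le sk$. The joint record of $I$ at time $t$ consists of that of $J$ at time $t-1$ and at most $k$ new bits. Hence
$$T_t(I)\le2^k\,T_{t-1}(J).$$

Apply Lemma 1 to the samples $\Lambda_{t-1}(j)$, $j\in J$. The set $W\subseteq J$, the label and the joint record of $W$ determine an oracle that agrees with all these samples. Running the algorithm against it recovers the joint record of $J$. There are at most $\binom{sk}{k}$ choices of $W$, so
$$T_{t-1}(J)\le M\binom{sk}{k}T_{t-1}^*.$$
Thus $T_t^*\le K\,T_{t-1}^*$ with $K=M2^k\binom{sk}{k}$, and $T_n(\{i\})\le K^n$. □

DE/rand is an instance of Algorithm 3 with $s=4$ and $B=1$, since processor $i$ reads individuals $i,a,b,c$. DE/best is an instance with $s=4$ and $B=\lambda$, the message being the index of the best individual.

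A counting argument usually gives a bound for the worst optimum. Translation invariance lets us obtain one for every optimum.

**LEMMA 2.** *Suppose that the translates of $f$ satisfy (a) or (b) of Theorem 1, and let $K$ be the constant for $s=4$. Let $B=1$ for DE/rand and $B=\lambda$ for DE/best. For all $F$, $Cr$, $n$ and $\epsilon>0$,*
$$\Pr(\|g_n-x^*\|\le\epsilon)\le\lambda\,(BK)^n\left(\frac{2e\lambda\epsilon}{L}\right)^D. \tag{3}$$
*Consequently $C_{\lambda,D}\le\log(BK)/D$ almost surely.*

PROOF. Let $P$ be the left-hand side. Let $Q'$ be the cube concentric with $Q$ of side $(1+1/\lambda)L$, and let $U=[-L/(2\lambda),L/(2\lambda)]^D$. For $h\in U$, let $P'(h)$ be the probability that $\|g_n-x^*-h\|\le\epsilon$ when DE is initialized in $Q'$ and run on $f(\cdot-h)$.

DE commutes with translations. If it were initialized in $Q+h$ instead, this probability would therefore equal $P$. Since $Q+h\subseteq Q'$, the density of a uniform population in $Q+h$ is at most $(1+1/\lambda)^{\lambda D}\le e^D$ times that of a uniform population in $Q'$. Hence $P\le e^DP'(h)$ for every $h\in U$.

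Fix the seed of the run initialized in $Q'$. By Theorem 1, $g_n$ belongs to a set of at most $\lambda(BK)^n$ points that does not depend on $h$. The successful shifts $h$ thus have volume at most $\lambda(BK)^n(2\epsilon)^D$, while $U$ has volume $(L/\lambda)^D$. Averaging over $h$ and over the seed proves Eq. 3.

For the last claim, apply the Borel–Cantelli lemma with $\epsilon=(BK)^{-n/D}e^{-\zeta n}$, for each rational $\zeta>0$. □

**PROPERTY 1 (RUNTIME OF DE/RAND).** *On every quadratic, and for all $\lambda$, $D$, $F$ and $Cr$, DE/rand satisfies*
$$n_{\epsilon,\delta}\ \ge\ \frac{\log\frac{L}{2e\lambda\epsilon}-\frac1D\log\frac{\lambda}{1-\delta}}{\log19}, \tag{4}$$
*and $C_{\lambda,D}\le\log19$ almost surely. More generally, if the translates of $f$ satisfy (a) or (b) of Theorem 1, then $C_{\lambda,D}$ is almost surely bounded by a constant independent of $\lambda$, $F$ and $Cr$.*

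PROOF. A binomial probability is at most one, so $\binom{4D}{D}(1/4)^D(3/4)^{3D}\le1$. For a quadratic this gives $K\le(512/27)^D<19^D$. Apply Lemma 2 with $B=1$. □

**PROPERTY 2 (RUNTIME OF DE/BEST).** *On every quadratic, and for all $\lambda$, $D$, $F$ and $Cr$, DE/best satisfies*
$$n_{\epsilon,\delta}\ \ge\ \frac{\log\frac{L}{2e\lambda\epsilon}-\frac1D\log\frac{\lambda}{1-\delta}}{\log19+\frac1D\log\lambda}, \tag{5}$$
*and $C_{\lambda,D}\le\log19+(\log\lambda)/D$ almost surely.*

PROOF. Apply Lemma 2 with $B=\lambda$ and $K<19^D$. □

**Remarks:**

1. In Eq. 2 the population size divides the runtime bound by $\log\lambda$. In Eq. 4 it only subtracts $O(\log\lambda)$ generations. No choice of $F$ as a function of $\lambda$ gives DE/rand a logarithmic speed-up. This does not contradict the measurements of [3], which use a fixed number of generations and a finite range of $\lambda$.

2. The same proofs allow $F$ and $Cr$ to follow a schedule, to be drawn at random, or to be adapted by each individual from its own successes as in [2]. They also allow $a,b,c$ to be drawn from any fixed topology, an extension asked for in [3].

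3. For $B=1$ and $d=D$, Theorem 1 gives $(\log K)/D\le\log(2es)$. For $s\ge2$ this is optimal up to an additive constant. On the sphere, a comparison of two suitable points tests one coordinate of $x^*$ against a threshold. A group of $s$ processors reading one another can therefore shrink an interval containing that coordinate by a factor $s+1$ per generation. Use one group per coordinate, and collect the estimates along a binary tree. This achieves rate $\log(s+1)$ with $(s+1)D$ processors.

## 3. SPEED-UP OF PARALLEL DIFFERENTIAL EVOLUTION

We now show that DE/best attains the term $(\log\lambda)/D$ of Property 2 over polynomially many generations. Call $f$ *$\kappa$-round* if
$$f(x)\le f(y)\ \Longrightarrow\ \|x-x^*\|\le\kappa\|y-x^*\|.$$
A quadratic is $\kappa$-round with $\kappa^2$ the condition number of $H$.

**THEOREM 2 (LOGARITHMIC SPEED-UP OF DE/BEST).** *Fix $D\ge1$, $\kappa\ge1$ and $\gamma\in(0,1)$. Let $f$ be $\kappa$-round with $x^*\in Q$. Run DE/best with $Cr=1$ and a constant $F>0$ such that*
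$$(\log\lambda)^2/\lambda\ \le\ F^D\ \le\ \lambda^{-\gamma}.$$
*Then, with probability $1-O(1/\lambda)$,*
$$\|g_n-x^*\|\le L\,(\sqrt2F)^{n+1}\qquad\text{for all }0\le n\le F^{-D/3}. \tag{6}$$
*The implied constant depends only on $D$, $\kappa$ and $\gamma$.*

Mutation multiplies the population variance by about $2F^2$, as in the computations of [22]. We must show that the contracted population remains spread out finely enough for some trial to land near $x^*$ at each generation. We control this through its characteristic function, using the envelope
$$\Theta(\xi)=\prod_{j=1}^D(1+\xi_j^2/3)^{-1/2}.$$

### 3.1 Small balls

The next lemma uses band-limited majorants and minorants, a classical device of Beurling and Selberg [19]. We write $\hat\mu$ for the characteristic function of $\mu$, and $\mathcal B(y,\rho)$ for the closed ball with center $y$ and radius $\rho$.

**LEMMA 3.** *There are constants $r\in(0,1]$ and $c_1,C_1>0$, depending only on $D$, with the following property. Let $\Delta>0$, and let $\mu$ be a probability on $\mathbb R^D$ such that*
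$$\int zz^Td\mu\preceq2I,\qquad|\hat\mu(\xi)|\le\Theta(\xi)+2\Delta\quad\text{for }\|\xi\|\le\lambda.$$
*Let $\nu$ be the law of $(Z-Z')/\sqrt2$, with $Z,Z'$ independent of law $\mu$. If $\|y\|\le r$, $C_1/\lambda\le\rho\le r$ and $\rho^D\ge C_1\Delta^2$, then*
$$c_1\rho^D\le\nu(\mathcal B(y,\rho))\le C_1\rho^D.$$

PROOF. Take a real even Schwartz function $\chi$ with $\chi(0)\ne0$ and compactly supported Fourier transform. For a large constant $A$, the functions
$$h_+(z)=A\chi(z/A)^2,\qquad h_-(z)=(1-\|z\|^2)\,\chi(Az)^2/\sup\chi^2$$
satisfy $h_-\le\mathbf 1_{\mathcal B(0,1)}\le h_+$ and $\hat h_-(0)=\int h_->0$. Their Fourier transforms are real, even, continuous and supported in some ball of radius $A'$. Fourier inversion gives
$$\int h_\pm\Big(\frac{z-y}{\rho}\Big)d\nu(z)=\Big(\frac{\rho}{2\pi}\Big)^D\int_{\|\xi\|\le A'/\rho}\hat h_\pm(\rho\xi)\cos(\xi\cdot y)\,\hat\nu(\xi)\,d\xi. \tag{7}$$

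Here $\hat\nu(\xi)=|\hat\mu(\xi/\sqrt2)|^2$. If $C_1\ge A'$, then on the range of integration
$$0\le\hat\nu(\xi)\le2\Theta(\xi/\sqrt2)^2+8\Delta^2.$$
Since $\Theta^2$ is integrable, the integral on the right of Eq. 7 is $O(1+\Delta^2\rho^{-D})$. This proves the upper bound.

The moment assumption gives $\hat\nu(\xi)\ge1-\|\xi\|^2$. Hence $\hat h_-(0)\int_{\|\xi\|\le1}\hat\nu\ge c_0$ for a constant $c_0>0$. Choose a constant $T\ge1$ such that
$$2\sup|\hat h_-|\int_{\|\xi\|>T}\Theta(\xi/\sqrt2)^2d\xi\le c_0/8.$$
Then choose $r$ so small that $\hat h_-(\rho\xi)\cos(\xi\cdot y)\ge\hat h_-(0)/2$ whenever $\|\xi\|\le T$, $\|y\|\le r$ and $\rho\le r$.

As $\hat\nu\ge0$, the frequencies $\|\xi\|\le T$ contribute at least $c_0/2$ to the integral for $h_-$. The others contribute at most $c_0/8+O(\Delta^2\rho^{-D})$ in absolute value. For $C_1$ large, the integral is therefore at least $c_0/4$. □

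### 3.2 Proof of Theorem 2

By translation and scaling, assume $Q=[-\sqrt3,\sqrt3]^D$. The initial points then have mean zero and covariance $I$. Constants may depend on $D,\kappa,\gamma$, and $\lambda$ is assumed large. A probability is *negligible* if it is $O(\lambda^{-m})$ for every fixed $m$. Put
$$\sigma=\sqrt2F,\quad q=F^D,\quad N=\lfloor q^{-1/3}\rfloor,\quad R=q^{-1/(20D)},\quad\Delta=q^{1/2}(\log\lambda)^{-1/4}.$$
The assumption on $F$ gives
$$\lambda q\ge(\log\lambda)^2,\quad\lambda\Delta^2\ge(\log\lambda)^{3/2},\quad\Delta^2=o(q),\quad R\ge\lambda^{\gamma/(20D)}, \tag{8}$$
$$NR^Dq=o(\Delta),\quad N\Delta R^2=o(1),\quad\Delta R^4=o(1),\quad R\sigma=o(1). \tag{9}$$

Let $p_i(t)$ be individual $i$ after generation $t$, and set $g_{-1}=0$. Rescale the population and the optimum:
$$Z_i^t=\frac{p_i(t)-g_{t-1}}{\sigma^t},\qquad o_t=\frac{x^*-g_{t-1}}{\sigma^t}.$$
Let $\mu_t$ be the empirical distribution of the $Z_i^t$, with mean $m_t$ and second moment matrix $\Sigma_t$. Let
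$$W_t=\{i:\|Z_i^t-o_t\|\le2\kappa R\sigma\}.$$
For a large constant $C_2$, consider the following conditions, all determined at the end of generation $t$:

- (i) $\|o_{t+1}\|\le r$;
- (ii) $|W_t|\le(t+1)C_2R^Dq\lambda$;
- (iii) $\|m_t\|\le\Delta R$ and $\|\Sigma_t-I\|\le(t+1)\Delta R^2$;
- (iv) $|\hat\mu_t(\xi)|\le\Theta(\xi)+2\Delta$ for $\|\xi\|\le\lambda$;
- (v) $\max_i\|Z_i^t\|\le R$.

Let $G_t$ be the event that they hold at generations $0,\dots,t$. By (i), $G_N$ implies Eq. 6. Since $N\le\lambda^{1/3}$, it suffices to show that $\Pr(G_0^c)$ and each $\Pr(G_t\setminus G_{t+1})$, for $t<N$, are $O(\lambda^{-2})$.

By Eq. 9, for $t\le N$ condition (ii) gives $|W_t|/\lambda=o(\Delta)$. Condition (iii) places both $\Sigma_t$ and the covariance of $\mu_t$ between $I/2$ and $2I$.

**Trials and selection.** Condition on a history in $G_t$. The rescaled trials
$$Y_i=(u_i-g_t)/\sigma^{t+1}=(Z_b^t-Z_c^t)/\sqrt2$$
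are independent, and $\|Y_i\|\le\sqrt2R$. Let $\nu_t$ be obtained from $\mu_t$ as in Lemma 3. The pair $(b,c)$ is a uniform pair conditioned on an event of probability at least $1-3/\lambda$. So the law of $Y_i$ is within total variation $3/\lambda$ of $\nu_t$, and is at most $2\nu_t$.

If parent $i$ is kept, roundness gives
$$\|Z_i^{t+1}-o_{t+1}\|\le\kappa\|Y_i-o_{t+1}\|\le2\kappa R.$$
In that case $Z_i^t-o_t=\sigma(Z_i^{t+1}-o_{t+1})$, so $i\in W_t$. Therefore
$$Z_i^{t+1}=Y_i\ \text{ for }i\notin W_t,\qquad\|Z_i^{t+1}\|\le\kappa(\|Y_i\|+2)\le3\kappa R\ \text{ for all }i. \tag{10}$$

**Conditions (i) and (ii).** By Eqs. 8 and 9, Lemma 3 applies with center $o_{t+1}$ and with either radius $r\sigma/\kappa$ or $2\kappa R\sigma$.

Each $Y_i$ falls in the smaller ball with probability $\Omega(q)$, since $1/\lambda=o(q)$. The probability that none does is $e^{-\Omega(q\lambda)}$, which is negligible. If $Y_i$ does, then $f(g_{t+1})\le f(u_i)$ and roundness give $\|g_{t+1}-x^*\|\le r\sigma^{t+2}$. This is (i) at time $t+1$.

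Each $Y_i$ falls in the larger ball with probability at most $C_2R^Dq/2$. By Chernoff's bound, at most $C_2R^Dq\lambda$ of them do, except with negligible probability. By Eq. 10, every element of $W_{t+1}\setminus W_t$ is such an index. This gives (ii).

**Condition (iii).** Fix a constant $\zeta>0$. Let $\varphi$ be a real function with $|\varphi|\le M_\varphi$ on $\mathcal B(0,3\kappa R)$. Except with negligible probability,
$$\Big|\int\varphi\,d\mu_{t+1}-\int\varphi\,d\nu_t\Big|\le\zeta M_\varphi\Delta. \tag{11}$$
Indeed, replacing the $Z_i^{t+1}$ by the $Y_i$ changes the average by at most $2M_\varphi|W_t|/\lambda=o(M_\varphi\Delta)$. Replacing the laws of the $Y_i$ by $\nu_t$ changes its expectation by at most $6M_\varphi/\lambda=o(M_\varphi\Delta)$. By Hoeffding's inequality, the average of the $\varphi(Y_i)$ deviates from its expectation by more than $\zeta M_\varphi\Delta/2$ with probability at most $2e^{-\zeta^2\lambda\Delta^2/8}$.

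The measure $\nu_t$ has mean zero and second moment matrix $\Sigma_t-m_tm_t^T$. Apply Eq. 11, with $\zeta$ small, to the coordinates and their pairwise products. We get $\|m_{t+1}\|\le\Delta R$ and
$$\|\Sigma_{t+1}-\Sigma_t\|\le\Delta R^2/2+\Delta^2R^2\le\Delta R^2.$$
This gives (iii).

**Condition (iv).** Apply Eq. 11 to $\cos(\xi\cdot z)$ and $\sin(\xi\cdot z)$, for $\xi$ in a $\lambda^{-2}$-net of $\mathcal B(0,\lambda)$ of polynomial size. Both $\hat\mu_{t+1}$ and $\hat\nu_t$ are $3\kappa R$-Lipschitz, and $R\lambda^{-2}=o(\Delta)$. Except with negligible probability, it follows that
$$|\hat\mu_{t+1}(\xi)|\le|\hat\mu_t(\xi/\sqrt2)|^2+\Delta\qquad\text{for all }\|\xi\|\le\lambda. \tag{12}$$

Suppose first that $\|\xi\|\le1/(3\kappa R)$. For independent $Z,Z'$ of law $\mu_{t+1}$, Eq. 10 gives $|\xi\cdot(Z-Z')|\le2$. We have $\cos x\le1-x^2/3$ on $[-2,2]$, and the covariance of $\mu_{t+1}$ is at least $I/2$ by (iii). Hence
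$$|\hat\mu_{t+1}(\xi)|^2=\mathbb E\cos(\xi\cdot(Z-Z'))\le1-\|\xi\|^2/3\le\Theta(\xi)^2.$$

Suppose now that $1/(3\kappa R)\le\|\xi\|\le\lambda$. A direct computation gives, for a constant $c_2>0$,
$$\frac{\Theta(\xi/\sqrt2)^2}{\Theta(\xi)}=\prod_{j=1}^D\Big(1-\frac{\xi_j^4}{(6+\xi_j^2)^2}\Big)^{1/2}\le1-c_2R^{-4}.$$
Also $\Theta(\xi/\sqrt2)\le2^{D/2}\Theta(\xi)$. By Eq. 12 and (iv) at time $t$,
$$|\hat\mu_{t+1}(\xi)|\le\big(1-c_2R^{-4}+2^{2+D/2}\Delta\big)\Theta(\xi)+4\Delta^2+\Delta\le\Theta(\xi)+2\Delta,$$
because $\Delta R^4=o(1)$. This gives (iv).

**Condition (v).** Let $k=\lceil60D/\gamma\rceil$, so that $R^k\ge\lambda^3$, and put $A_t=\int\|z\|^kd\mu_t$. For $Z$ of law $\mu_t$ and $1\le j\le k-1$, log-convexity of moments gives
$$\mathbb E\|Z\|^j\;\mathbb E\|Z\|^{k-j}\le\mathbb E\|Z\|\;\mathbb E\|Z\|^{k-1}\le\sqrt{2D}\,A_t^{1-1/k}.$$
Expand $(\|Z\|+\|Z'\|)^k$ and use Young's inequality. Conditionally on the history,
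$$\mathbb E\|Y_i\|^k\le2^{1-k/2}\big(2A_t+2^k\sqrt{2D}\,A_t^{1-1/k}\big)\le A_t/4+O(1).$$

The set $W_t$ is determined by the history and has size $o(\lambda)$. By Eq. 10, the conditional expectation of $A_{t+1}$ is thus at most
$$\big(1+(2\kappa)^k|W_t|/\lambda\big)\big(A_t/4+O(1)\big)+O(1)\le A_t/2+O(1).$$
Remove the conditioning, with $G_{-1}$ the sure event:
$$\mathbb E[A_{t+1}\mathbf 1_{G_t}]\le\tfrac12\mathbb E[A_t\mathbf 1_{G_{t-1}}]+O(1).$$
Since $A_0\le(3D)^{k/2}$, these expectations are bounded uniformly in $t$. If (v) fails at time $t+1$, then $A_{t+1}>R^k/\lambda\ge\lambda^2$. By Markov's inequality, this happens together with $G_t$ with probability $O(\lambda^{-2})$.

**Initialization.** Condition (v) holds since $R\ge\sqrt{3D}$. As $x^*\in Q$, a small ball of radius $\rho$ around $x^*$ has probability of order $\rho^D$. So (i) and (ii) follow as above.

Hoeffding's inequality gives (iii). With the same net, it also shows that $\hat\mu_0$ is within $\Delta$ of $\prod_j\sin(\sqrt3\xi_j)/(\sqrt3\xi_j)$ on $\mathcal B(0,\lambda)$. This product has modulus at most $\Theta(\xi)$, because $\sin^2x\le x^2/(1+x^2/9)$. The last inequality is immediate for $x^2\ge9/8$, and otherwise follows from $0\le(\sin x)/x\le1-x^2/7$. Thus (iv) holds as well, and $\Pr(G_0^c)$ is negligible. □

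### 3.3 Large population size, fixed dimension

**PROPERTY 3 (OPTIMAL RUNTIME OF DE/BEST).** *Fix $D$, $\delta\in(0,1)$ and a quadratic with $x^*\in Q$. Let $\lambda\to\infty$, with $\epsilon=\epsilon(\lambda)$ such that $\log(L/\epsilon)/\log\lambda\to\infty$ and $\log(L/\epsilon)\le\lambda^{1/4}$. Then DE/best satisfies*
$$\min_{F,\,Cr}\ n_{\epsilon,\delta}=(1+o(1))\,\frac{D\log(L/\epsilon)}{\log\lambda}. \tag{13}$$
*This asymptotic value is attained by*
$$Cr=1,\qquad F=\big((\log\lambda)^2/\lambda\big)^{1/D}. \tag{14}$$

PROOF. The lower bound is Property 2. With Eq. 14, $\log(1/(\sqrt2F))=(1-o(1))(\log\lambda)/D$. Take $n=\lfloor\log(L/\epsilon)/\log(1/(\sqrt2F))\rfloor$. For large $\lambda$ we have $n\le\lambda^{1/4}\le F^{-D/3}$. Theorem 2, with $\gamma=1/2$, then gives $\|g_n-x^*\|\le\epsilon$ with probability at least $1-\delta$. □

## 4. SPEED-UP OF PARALLEL PARTICLE SWARM OPTIMIZATION

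PSO also broadcasts its best point, so one might expect it to behave like DE/best. The obstacle is the randomness of $r_p$ and $r_g$: every correction to a trajectory carries noise of its own size. Bounding the progress of a single random step is a standard route to lower bounds [7]. To handle inertia, we apply it to the position that the particle would reach at a fixed future time if it received no further attraction.

**LEMMA 4.** *Let $\beta=(e+1)/(e-1)$, and let $r,r'$ be independent and uniform in $(0,1)$. For all real $a,b$, all $y\ne0$ and all $\alpha\in(0,1)$,*
$$\mathbb E|y+ar+br'|^{-\alpha}\le\frac{\beta^\alpha}{1-\alpha}\,|y|^{-\alpha}.$$

PROOF. By scaling, assume $y=1$. The case $a=b=0$ is trivial. Otherwise $ar+br'$ has a density $h$, and we claim that $|z|h(z)\le1$.

To check the claim, we may assume by symmetry that $a\ge|b|$. Then $h\le1/a$, which settles $|z|\le a$. The density vanishes for $z<-a$. For $z>a$ it vanishes unless $b>0$ and $z\le a+b$, in which case
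$$zh(z)=\frac{z(a+b-z)}{ab}=1-\frac{(z-a)(z-b)}{ab}\le1.$$

It follows that, for $0\le u<1$,
$$\Pr(|1+ar+br'|\le u)\le\int_{1-u}^{1+u}\frac{dz}{z}=\log\frac{1+u}{1-u}.$$
The right-hand side is convex, vanishes at $0$ and equals $1$ at $u=1/\beta$. The probability is therefore at most $\beta u$ for all $u\ge0$. So $|1+ar+br'|$ stochastically dominates a uniform variable on $(0,1/\beta)$, whose moment of order $-\alpha$ is $\beta^\alpha/(1-\alpha)$. □

**PROPERTY 4 (RUNTIME OF PSO).** *For every objective function, and for all $\lambda$, $D$, $w$, $\phi_p$ and $\phi_g$, Algorithm 2 satisfies*
$$n_{\epsilon,\delta}\ \ge\ \frac{\log\frac{L}{2\epsilon}-2\log\frac{\lambda}{1-\delta}}{\log9}-1, \tag{15}$$
*and $C_{\lambda,D}\le1+\log\beta<1.78$ almost surely.*

PROOF. Fix a particle. Let $x(t)$ and $v(t)$ be the first coordinates of its position and velocity. Then $v(t)=wv(t-1)+\eta_t$, where $\eta_t=a_tr_p+b_tr_g$. The coefficients $a_t,b_t$ are determined by the history of the swarm before generation $t$, and $r_p,r_g$ are independent of that history.

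Fix $T\ge0$. For $0\le t\le T$ define
$$y_t=x(0)-x_1^*+v(0)\sum_{j=1}^Tw^j+\sum_{u=1}^t\eta_u\sum_{j=0}^{T-u}w^j.$$
Summing the velocities shows that $y_T=x(T)-x_1^*$.

Given $v(0)$, the variable $y_0$ is uniform on an interval of length $L$. Hence $\mathbb E|y_0|^{-\alpha}\le(2/L)^\alpha/(1-\alpha)$. Conditionally on the past, each increment $y_t-y_{t-1}$ has the form treated in Lemma 4. With $M_\alpha=\beta^\alpha/(1-\alpha)$, induction on $t$ shows that $y_t\ne0$ almost surely and that
$$\mathbb E|y_T|^{-\alpha}\le\frac{(2/L)^\alpha}{1-\alpha}\,M_\alpha^T.$$

The point $g_n$ is the position of some particle at some time $T\le n$. Markov's inequality and a union bound give
$$\Pr(\|g_n-x^*\|\le\epsilon)\le\frac{\lambda}{1-\alpha}\Big(\frac{2\epsilon}{L}\Big)^\alpha\sum_{T=0}^nM_\alpha^T. \tag{16}$$

For $\alpha=1/2$ we have $M_\alpha=2\sqrt\beta<3$. The right-hand side is then at most $\lambda3^{n+1}\sqrt{2\epsilon/L}$, which proves Eq. 15. For any $\alpha$, Eq. 16 and the Borel–Cantelli lemma give $C_{\lambda,D}\le(\log M_\alpha)/\alpha$ almost surely. This bound tends to $1+\log\beta$ as $\alpha\to0$. □

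The proof does not use how the two attractors are chosen, and it looks at one coordinate only. It therefore also covers every neighborhood topology, and the variant that draws $r_p,r_g$ separately for each coordinate.

## 5. CONCLUSION

The three algorithms share the bound $O(\log\lambda)$ in [3], but they use large populations differently. On quadratics:

- DE/rand has a bounded rate, because each processor reads only four individuals.
- PSO has a bounded rate, because its corrections are noisy.
- DE/best gains at most $(\log\lambda)/D$ per generation, beyond a constant, by broadcasting an index. In fixed dimension it asymptotically realizes this gain for polynomially many generations.

For large populations, the question of [3] on matching upper bounds thus has a negative answer for DE/rand and PSO. For DE/best it has a positive answer, with the exact constant, in the range of precisions of Property 3.

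**Parametrization of differential evolution for large population sizes.** Equation 14 is asymptotically optimal in the setting of Property 3. The analysis is for fixed $D$ and large $\lambda$, and makes no claim about moderate populations or multimodal functions.

**Further work.** Theorem 2 covers a finite number of generations and says nothing about the limit in Eq. 1. We do not claim that the constants $\log19$ and $1.78$ are optimal. When $\lambda$ is proportional to $D$, our bounds have the same order as those of [3], whose count of $2^\lambda$ outcomes is smaller than $19^D$ for $\lambda\le4D$. We leave open whether DE or PSO can keep a rate bounded away from zero in that regime. Variants of DE that adapt their parameters from statistics of the whole population need much larger broadcasts, and would require a separate analysis.
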